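# A Short Proof of Subsequence Convergence for an Inexact Augmented Lagrangian Method in Discriminative Projection Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Peng, and Zhu learn a discriminative projection for face recognition by an inexact augmented Lagrangian method (ALM). Their main theorem states that, if the iterates are bounded, every accumulation point is a first-order critical point. In this paper, we give a short proof that starts from the definition of a subgradient. Two blocks of the stopping criterion are explicit formulas for the multiplier estimates, so the estimates converge along every convergent subsequence of iterates. Stationarity and feasibility follow without a rank argument, a matrix inverse, or normal cone calculus. The proof applies to any continuously differentiable objective, and it does not need bounded iterates when the subproblems use the projected multipliers.

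**Key words.** discriminative projection, augmented Lagrangian method, orthogonality constraint, subsequence convergence

**AMS subject classifications.** 65K10, 90C26, 90C30

## 1. Introduction and related works.

Optimization under orthogonality constraints is a common way to learn low-dimensional features. In the discriminative projection and representation-based classification (DPRC) framework of Deng, Peng, and Zhu [7], the projection is computed by an inexact ALM, whose subproblems are handled by proximal alternating minimization (PAM). The main theoretical result of that work is the subsequence convergence of the ALM [7, Theorem 4.7].

The method belongs to the safeguarded ALMs of Andreani et al. [1]. Chen, Ji, and You [5] and Zhu et al. [12] applied such methods to orthogonality constraints, and Li, Sun, and Zhang [9] used one for feature selection. Deng and Peng [6] treated nonsmooth problems on manifolds. Jia et al. [8] allowed general closed constraint sets, and Birgin, De Marchi, and Mehlitz [4] allowed the safeguard to grow. The general theories obtain stationarity from a constraint qualification, which has to be verified for the model at hand.

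The closest proofs are those in [6] and [7], and both use a rank condition twice. They first divide the optimality condition by the penalty parameter and deduce feasibility from the injectivity of a limiting operator. They then control the multipliers, by a pseudoinverse in [7] and by normalization and contradiction in [6].

In this paper, we solve for the multipliers first, by substitution, and both rank arguments disappear. The ingredients have known sources. Deducing feasibility from the convergence of the multiplier estimates is classical; see Bertsekas [3, section 4.2], where that convergence comes from a rank assumption and a pseudoinverse. Reading a multiplier from the optimality condition of a smooth block is familiar from nonconvex alternating direction methods [10, Lemma 3]. Expressing stationarity on the Stiefel manifold as the symmetry of a matrix appears in Wen and Yin [11]. Our contributions are the following.

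1. We combine these observations into a short proof of [7, Theorem 4.7] that relies on no cited result. The objective only needs to be continuously differentiable.
2. We cover both readings of the algorithm in [7], whose subproblem is displayed with unprojected multipliers but analyzed with projected ones. For the projected reading, we remove the boundedness hypothesis.
3. As supplements for the DPRC objective, we show that the iterates of the projected version are always bounded. We also show that PAM meets the inner stopping criterion if the penalty is large enough and the proximal weights stay between positive bounds. The main proof uses neither supplement.

### 1.1. Notations.

For matrices and tuples of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The spectral norm is $\|\cdot\|_2$. The function $\delta_{\mathcal C}$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere.

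Let $f(x)$ be finite. We call $u$ a Fréchet subgradient of $f$ at $x$ if $f(y)\ge f(x)+\langle u,y-x\rangle+o(\|y-x\|)$. We write $u\in\partial f(x)$ if $u$ is a limit of Fréchet subgradients at points $x^j\to x$ with $f(x^j)\to f(x)$.

### 1.2. Organization.

Section 2 recalls the model and its critical points. Section 3 states the algorithm and contains the whole proof of the convergence theorem. The two supplements are in section 4, and section 5 concludes.

## 2. The discriminative projection model.

Let $X\in\mathbb R^{r\times n}$ be the data matrix, let $d\le r$, and let $\mathcal Z$ be the subspace of $n\times n$ matrices with zero diagonal. Problem (3.5) of [7], with $H\in\mathbb R^{d\times n}$ and $P\in\mathbb R^{r\times d}$, is

$$\min_{H,Z,P}\ \Phi(H,Z,P)\quad\text{s.t.}\quad P^TP=I_d,\quad P^TX=H,\quad Z\in\mathcal Z. \tag{2.1}$$

The DPRC objective is

$$\Phi(H,Z,P)=\|H-HZ\|^2+\eta\|Z\|^2+\operatorname{tr}(P^TSP), \tag{2.2}$$

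where $\eta>0$ and $S$ is a symmetric combination of scatter matrices. (The trace is left implicit in [7].) Until section 4, $\Phi$ may be any continuously differentiable function.

Introduce a copy $J$ of $P$, write $W=(H,Z,P,J)$, and set

$$\mathcal C=\{W\mid Z\in\mathcal Z,\ J^TJ=I_d\},\qquad R(W)=(R_1,R_2)=(P^TX-H,\ P-J).$$

The split problem, numbered (4.1) in [7], is

$$\min_W\ \Phi(H,Z,P)+\delta_{\mathcal C}(W)\quad\text{s.t.}\quad R(W)=0. \tag{2.3}$$

**Definition 2.1.** A point $W\in\mathcal C$ with $R(W)=0$ is a *first-order critical point* of (2.3) if there are $\Lambda_1$, $\Lambda_2$, and a symmetric $\Lambda_3$ such that

$$\Lambda_1=\nabla_H\Phi,\qquad \Lambda_2=-\nabla_P\Phi-X\Lambda_1^T,\qquad \nabla_Z\Phi\in\mathcal Z^\perp,\qquad \Lambda_2=2J\Lambda_3. \tag{2.4}$$

A feasible point $(H,Z,P)$ of (2.1) is a *first-order critical point* of (2.1) if there are $\Lambda_1$ and a symmetric $\Lambda_3$ such that

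$$\Lambda_1=\nabla_H\Phi,\qquad \nabla_Z\Phi\in\mathcal Z^\perp,\qquad \nabla_P\Phi+X\Lambda_1^T+2P\Lambda_3=0. \tag{2.5}$$

These are the systems (4.17) and (4.18) of [7], written row by row.

## 3. Optimization method and convergence.

### 3.1. The inexact ALM.

For a multiplier $U=(U_1,U_2)$ and a penalty $\rho>0$, the augmented Lagrangian is

$$L_\rho(W;U)=G(W)+\delta_{\mathcal C}(W),\qquad G(W)=\Phi(H,Z,P)+\langle U,R(W)\rangle+\frac\rho2\|R(W)\|^2 .$$

---

**Algorithm 3.1** The inexact ALM of [7] for (2.3).

**Initialization:** Choose $W^0$, $\Lambda^0$, $\rho_0>0$, $\tau\in(0,1)$, $\mu>1$, tolerances $\epsilon_k\downarrow0$, and a bounded box. Write $R^k=R(W^k)$, and let $\bar\Lambda^k$ be the projection of $\Lambda^k$ onto the box.

**For** $k=1,2,\dots$ **do**

s1. Take $U^k=\bar\Lambda^{k-1}$ (*version A*) or $U^k=\Lambda^{k-1}$ (*version B*). Find $W^k$ and $E^k$ with
$$E^k\in\partial L_{\rho_{k-1}}(W^k;U^k),\qquad \|E^k\|_\infty\le\epsilon_{k-1}.$$

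s2. Set $\Lambda^k=\bar\Lambda^{k-1}+\rho_{k-1}R^k$.

s3. If $\|R_i^k\|_\infty\le\tau\|R_i^{k-1}\|_\infty$ for $i=1,2$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\mu\rho_{k-1}$.

---

Step s1 is the criterion [7, (4.5)] multiplied by $\rho_{k-1}$. Version A is the one analyzed in the proof of [7, Theorem 4.7], and version B is the one displayed in [7, (4.4)–(4.5)]. The theorem concerns infinite sequences, so we omit the final termination test.

### 3.2. The convergence.

We first write out what a subgradient of $L_\rho$ satisfies.

**Lemma 3.1.** *Let $E=(E_H,E_Z,E_P,E_J)\in\partial L_\rho(W;U)$ and $Y=U+\rho R(W)$. Then, with all gradients taken at $W$,*

$$Y_1=\nabla_H\Phi-E_H,\qquad Y_2=E_P-\nabla_P\Phi-XY_1^T, \tag{3.1}$$

$$\nabla_Z\Phi-E_Z\in\mathcal Z^\perp,\qquad (Y_2+E_J)J^T\ \text{is symmetric}. \tag{3.2}$$

*Proof.* The conclusions are preserved under limits of $(W,E)$, so we may assume that $E$ is a Fréchet subgradient. Let $\gamma$ be a smooth curve in $\mathcal C$ with $\gamma(0)=W$. The subgradient inequality at $\gamma(t)$, for both signs of $t$, gives $\langle\nabla G(W)-E,\gamma'(0)\rangle=0$, where

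$$\nabla G(W)=\big(\nabla_H\Phi-Y_1,\ \ \nabla_Z\Phi,\ \ \nabla_P\Phi+XY_1^T+Y_2,\ \ -Y_2\big).$$

Moving $H$, $P$, or $Z\in\mathcal Z$ along straight lines gives the first three assertions. Moving $J$ along $e^{tK}J$ with $K^T=-K$ gives $0=\langle Y_2+E_J,KJ\rangle=\langle (Y_2+E_J)J^T,K\rangle$. A matrix orthogonal to all skew-symmetric matrices is symmetric. ∎

**Theorem 3.2.** *Let $\Phi$ be continuously differentiable, and let $\{W^k\}_{k\in\mathbb N}$ be generated by Algorithm 3.1. In version B, assume also that $\{W^k\}$ is bounded. Then every accumulation point $W^*=(H^*,Z^*,P^*,J^*)$ is a first-order critical point of (2.3), and $(H^*,Z^*,P^*)$ is a first-order critical point of (2.1).*

*Proof.* Let $W^k\to W^*$ along an index set $\mathcal K$. Since $\mathcal C$ is closed, $W^*\in\mathcal C$. Put $Y^k=U^k+\rho_{k-1}R^k$, so that $(W^k,E^k,Y^k)$ satisfies (3.1) and (3.2).

(i) *Stationarity.* Since $E^k\to0$, formulas (3.1) show that first $Y_1^k$ and then $Y_2^k$ converge along $\mathcal K$. Call the limits $\Lambda_1$ and $\Lambda_2$. In the limit, (3.1) and (3.2) become the first three conditions of (2.4) and the identity $\Lambda_2(J^*)^T=J^*\Lambda_2^T$. Multiplying this identity on the right by $J^*$ gives

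$$\Lambda_2=2J^*\Lambda_3,\qquad \Lambda_3:=\tfrac12\Lambda_2^TJ^*.$$

Moreover, $\Lambda_3^T=\frac12(J^*)^T\Lambda_2=\Lambda_3$. Thus (2.4) holds.

(ii) *Feasibility.* If the test in s3 fails only finitely often, then $R^k\to0$ geometrically. Otherwise $\rho_k\to\infty$. In version A we then have

$$R^k=(Y^k-\bar\Lambda^{k-1})/\rho_{k-1}\to0\quad\text{along }\mathcal K,$$

because the numerator is bounded along $\mathcal K$.

In version B, the whole sequence $\{Y^k\}$ is bounded by (3.1), and $\rho_kR^{k+1}+\rho_{k-1}R^k=Y^{k+1}-\bar\Lambda^{k-1}$. Hence, for some constant $c$, the bounded sequence $v_k=\|R^k\|_\infty$ satisfies

$$v_{k+1}\le\frac{\rho_{k-1}}{\rho_k}v_k+\frac c{\rho_k}\le\max\Big\{\tau v_{k-1},\frac{v_k}\mu\Big\}+\frac c{\rho_k},$$

where the second inequality lists the two outcomes of s3. So $\limsup v_k\le\max\{\tau,1/\mu\}\limsup v_k$, which forces $v_k\to0$.

In every case $R(W^*)=0$, so $W^*$ is critical for (2.3). Substituting $\Lambda_2=2P^*\Lambda_3$ into (2.4) gives (2.5). ∎

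*Remark 3.3.* Theorem 4.7 of [7] draws the same conclusion from boundedness of the iterates and [7, Assumption 4.1]. It is therefore contained in Theorem 3.2 under either reading of the algorithm.

Its original proof, which treats version A, uses normal cone formulas, a rescaled limit with an injectivity argument, a third multiplier sequence, and the convergence of the pseudoinverses of $4\times3$ block matrices. Here these are replaced by Lemma 3.1 and one passage to the limit, after which feasibility for version A takes three lines. No multiplier sequences for the constraints on $Z$ and $J$ are needed, because the conditions (3.2) pass to the limit as they stand.

## 4. Two supplements for the DPRC objective.

In this section $\Phi$ is given by (2.2) with $\eta>0$. The letter $c$ denotes positive constants that do not depend on the iterates.

### 4.1. Boundedness of the iterates.

The existence of accumulation points is shown for related models in [5, 9]. For the present model it follows from Lemma 3.1.

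**Proposition 4.1.** *For the objective (2.2), every sequence $\{W^k\}_{k\in\mathbb N}$ generated by version A is bounded. Hence it has a subsequence converging to a first-order critical point of (2.3).*

*Proof.* We have $\|J^k\|^2=d$, and we next bound $P^k$ and $H^k$. If $\{\rho_k\}$ is bounded, then $R^k\to0$, which bounds both.

Suppose that $\rho_k\to\infty$. Drop the iteration index and put $t^2=\|R_1\|^2+\|P\|^2$ with $t\ge0$, so that $\|H\|\le ct$. Pairing the two equations in (3.1) with $H$ and $P$, respectively, gives

$$\langle Y_1,R_1\rangle+\langle Y_2,P\rangle=\langle E_H,H\rangle+\langle E_P,P\rangle-2\|H-HZ\|^2-2\operatorname{tr}(P^TSP)\le c(1+t^2).$$

Now $Y=\bar\Lambda+\rho R$ with $\bar\Lambda$ bounded, and $\langle J,P\rangle\le(d+t^2)/2$. Therefore

$$\frac\rho2(t^2-d)\le\rho\big(t^2-\langle J,P\rangle\big)\le c(1+t^2).$$

Once $\rho\ge4c$, this gives $t^2\le2d+1$. So $P^k$ and $H^k$ are bounded.

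Finally, (3.2) gives $\langle\nabla_Z\Phi-E_Z,Z\rangle=0$, that is,

$$2\eta\|Z\|^2=\langle E_Z,Z\rangle+2\langle H,HZ\rangle-2\|HZ\|^2\le\|E_Z\|\,\|Z\|+\tfrac12\|H\|^2 .$$

Hence $Z^k$ is bounded too. The last assertion follows from Theorem 3.2. ∎

### 4.2. The PAM method for step s1.

Theorem 3.2 does not depend on how s1 is carried out. For completeness, we check that PAM can carry it out. The argument is that of [2, Lemma 5 of the arXiv version], written for four blocks, and it does not need the Kurdyka–Łojasiewicz property.

Fix $\rho$ and $U$, and start from $V^0\in\mathcal C$. Sweep $j$ of PAM minimizes $L_\rho(V;U)+\frac12s_i^j\|V_i-V_i^{j-1}\|^2$ exactly over the block $V_i$, for $i=1,\dots,4$ in turn. Let $V^{j,i}$ be the point after the $i$th update, and let $V^j=V^{j,4}$. Up to the scaling by $\rho$, the residual in [7, (4.7)] has blocks

$$D_i^j=\nabla_iG(V^j)-\nabla_iG(V^{j,i})-s_i^j(V_i^j-V_i^{j-1}).$$

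**Proposition 4.2.** *For the objective (2.2), suppose that $\rho>2\|S\|_2$ and $0<s_-\le s_i^j\le s_+<\infty$. Then $D^j\in\partial L_\rho(V^j;U)$ and $D^j\to0$. In particular, if $\rho_0>2\|S\|_2$ and all $\epsilon_k>0$, then PAM with such weights completes each step s1 in finitely many sweeps.*

*Proof.* On $\mathcal C$ we have

$$G(W)\ge\eta\|Z\|^2+\frac\rho2\|R_1\|^2+\Big(\frac\rho2-\|S\|_2\Big)\|P\|^2-c\,(1+\|R_1\|+\|P\|).$$

Since $H=P^TX-R_1$, the function $L_\rho(\cdot\,;U)$ is bounded below and has compact sublevel sets. In particular, the block minimizers exist. Comparing each of them with the previous value of its block gives

$$G(V^j)+\frac{s_-}2\|V^j-V^{j-1}\|^2\le G(V^{j-1}).$$

So $\{V^j\}$ is bounded and $V^j-V^{j-1}\to0$. Uniform continuity of $\nabla G$ on bounded sets gives $D^j\to0$.

Optimality of the $i$th update implies $\langle\nabla_iG(V^j)-D_i^j,\,V_i-V_i^j\rangle\ge o(\|V_i-V_i^j\|)$ for $V\in\mathcal C$. Summing over $i$ shows that $D^j$ is a Fréchet subgradient of $L_\rho(\cdot\,;U)$ at $V^j$. ∎

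*Remark 4.3.* The coercivity used here, and in the proof of [7, Theorem 4.5], does require a condition on $\rho$. Suppose that $Su=\lambda u$ with $u\ne0$ and $\lambda<0$. Fix $J$, and take $H=0$, $Z=0$, and $P=tue_1^T$. For small $\rho$, we get $G\to-\infty$ as $t\to\infty$. The further assertion of [7, Theorem 4.5], that the inner iterates have finite length, is neither needed nor reproved here.

## 5. Conclusions.

We gave a short, self-contained proof of the subsequence convergence theorem for the inexact ALM in the DPRC framework. The blocks $H$ and $P$ are unconstrained in the subproblem, so their optimality conditions determine the two multiplier estimates one after the other. Stationarity and feasibility of accumulation points both follow from these formulas. The argument requires a continuously differentiable objective, and it requires bounded iterates only when the subproblems use unprojected multipliers. Like the original theorem, it makes no claim that the whole sequence converges.
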